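# Pick once: learning heuristics for A\* and greedy selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many training instances are needed to tune an algorithm that repeatedly picks the item minimizing a score plus a learned offset. The scores may depend arbitrarily on earlier picks, but no item is picked twice. The main example is A\* search without reopening, with one learned heuristic value for each of $n$ vertices. The known bounds on its pseudo-dimension are $\Omega(n)$ and $O(n^2\log n)$.

We show that the answer is $\Theta(n\log^2 n)$. The lower bound holds for the cost of the returned path and for the number of expansions, on acyclic graphs with admissible heuristics.

The upper bound holds for every algorithm of this form and every loss determined by its run. It therefore also covers forward feature selection, greedy covering and list scheduling.

## 1. Introduction

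A\* search (Hart et al., 1968) is a standard method for finding paths in large graphs. It keeps a label $g(v)$, the cost of the best path found so far to $v$, and at each step expands

$$\arg\min_{v\ \text{open}}\ g(v)+\rho_v. \tag{1}$$

The heuristic value $\rho_v$ estimates the distance from $v$ to the target. When many problems are solved on the same $n$ vertices, the vector $\rho\in\mathbb R^n$ can be learned from examples. The number of examples needed for training performance to predict future performance is controlled by the *pseudo-dimension* of the resulting class of losses.

A learned heuristic need not be consistent, so the search may find a shorter path to a vertex that it has already expanded. Reopening such vertices can take exponential time (Martelli, 1977). A common remedy is to leave them closed (Likhachev et al., 2003; Valenzano et al., 2014). We study this version.

**The gap.** Sakaue and Oki (2022) proved that the pseudo-dimension of A\* is $\Omega(n)$ and $O(n^2\log n)$, and left the gap open. Their upper bound holds with or without reopening. It counts the hyperplanes in $\mathbb R^n$ on which two priorities in (1) can tie. Each label is the cost of a path, so there can be $2^{\Theta(n\log n)}$ such hyperplanes.

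**Greedy selection.** The same obstacle appears elsewhere. In forward feature selection, the score of a feature depends on the whole set chosen before it. In list scheduling, the score of a job depends on the partial schedule. With one learned offset per item, counting hyperplanes again gives a bound that is at least quadratic.

*Can exponentially many possible scores really extract that much information from $n$ parameters?* They can if items may be picked repeatedly, because an instance can then read one parameter by bisection. We show that they cannot if each item is picked only once.

**Our Contributions:**

1. We prove that A\* without reopening has pseudo-dimension $\Omega(n\log^2 n)$, both for path cost and for the number of expansions.
2. We prove a matching $O(n\log^2 n)$ bound for every greedy selection rule with learned offsets. It needs no assumption on the scores, their precision or the time taken to compute them.
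3. We derive the sample complexity of uniform convergence, tight bounds for integer edge weights, and nearly tight bounds for general rules that may pick each item $r$ times.

**Related Work.** Gupta and Roughgarden (2017) introduced the use of pseudo-dimension in algorithm selection. Their bounds for greedy heuristics depend on how many values an item's attributes can take. The general bounds of Balcan et al. (2021) depend on the number of boundaries in parameter space, and those of Goldberg and Jerrum (1995) on the number of operations. Sakaue and Oki (2022) obtain near-linear bounds when the boundaries are few: $O(n\log n)$ for greedy best-first search, and for A\* with polynomially bounded integer weights.

Our lower bound is a form of bit extraction (Bartlett et al., 1998). Our upper bound uses random sampling with backwards analysis (Clarkson & Shor, 1989; Seidel, 1993), the light edges of Karger et al. (1995), and the graph entropy of Körner (1973), which Kahn and Kim (1995) applied to sorting. Inferring signs from sampled hyperplanes of small margin is an idea of Kane et al. (2017). Heaviest-edge arguments like the one in Lemma 3 are used for fault-tolerant connectivity certificates (Parter & Tzalik, 2025).

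## 2. A Selection Model – Sample Complexity

Logarithms are in base 2, and $n\ge2$.

**The greedy instance.** An instance $x$ assigns to every sequence $\eta$ of distinct items of $[n]$:

- a set $A_x(\eta)$ of *available* items, none of which occurs in $\eta$;
- a real score $c_x(\eta,v)$ for each $v\in A_x(\eta)$.

Given $\rho\in\mathbb R^n$, the run starts from the empty sequence. While $A_x(\eta)$ is nonempty, it appends the available item minimizing $c_x(\eta,v)+\rho_v$. Ties go to the smaller index. The final sequence is the *trace* $\mathrm{tr}(x,\rho)$.

**A\* without reopening.** The input is a directed graph on $[n]$ with nonnegative weights $w$, a source $s$ and a target $t$. Initially only $s$ is open, with $g(s)=0$. Expanding $v$ closes it and offers the label $g(v)+w(v,v')$ to each out-neighbor $v'$ that is not closed. That neighbor becomes open and keeps its smallest offer. The search follows (1) and stops when it picks $t$.

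The open set and the labels are determined by the graph and the earlier expansions. Hence every A\* input is a greedy instance.

**The loss.** A loss is any real function $L(x,\eta)$ of an instance and a trace. Examples are the cost of the returned path, its suboptimality, and the number of expansions, which we take to be the length of the trace.

Instances $x_1,\dots,x_N$ are *shattered* if there are thresholds $y_1,\dots,y_N$ for which

$$\big(\mathbf 1[L(x_i,\mathrm{tr}(x_i,\rho))>y_i]\big)_{i\le N}$$

takes all $2^N$ values as $\rho$ varies. The pseudo-dimension is the largest such $N$.

### 2.1. Lower bound

**Theorem 1 (Lower bound).** *Let $n\ge192$, let $k$ be the largest integer with $12\cdot4^k\le n$, and let $1\le D\le k$. For A\* without reopening, there are at least $nDk/8$ acyclic instances on $[n]$ that are shattered both for path cost and for the number of expansions. They share a source and a target, and their weights are integers at most $n^{D+1}$. The heuristics used are nonnegative and never exceed the distance to the target.*

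*In particular, $D=k$ gives pseudo-dimension $\Omega(n\log^2 n)$.*

We store $D$ digits of $k$ bits in a heuristic value. One expansion can reveal a digit, provided that the more significant digits have already been subtracted. The search must learn those digits elsewhere, so we store every digit at two vertices.

**The heuristics.** Put $q=2^k$ and $K=2^{D+2}$. Reserve $4q^2$ *plain* vertices, including $s$, and $2q^2$ *latches*, including $t$. At least $n/2$ vertices remain. Group them into at least $n/2^{D+2}$ copies of the cube $\{0,1\}^D$, whose vertices we call *keys*. Leftover vertices are plain.

The cubes have at least $nD/8$ edges in total. These edges serve only to index the stored data. Assign to each of them an arbitrary digit in $\{0,\dots,q-1\}$. Let $u^{(b)}$ be the neighbor of key $u$ in direction $b$, and let $d_b(u)=d_b(u^{(b)})$ be the digit on the edge between them. Define

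$$\theta(u)=\sum_{b=1}^D d_b(u)q^{-b}+\tfrac12q^{-D}\in(0,1).$$

Set $\rho_v=K$ on plain vertices, $\rho_u=K+\theta(u)$ on keys, and $\rho_v=0$ on latches. We call $g(v)+\rho_v-K$ the *priority* of $v$. It equals $g$ at a plain vertex, $g+\theta$ at a key, and $g-K$ at a latch.

For the analysis, let the search continue past $t$. *Time $F$* is the first moment between expansions at which no open vertex has priority at most $F$. These moments are nondecreasing in $F$. We use two immediate facts.

- A vertex expanded by time $F$ had priority at most $F$ when it was expanded.
- A vertex that is open with priority at most $F$, at some moment up to time $F$, is expanded by time $F$.

**The reader.** Let $T_b=3\cdot2^{b-1}$ and $P_b=\sum_{c<b}T_c=T_b-3$. Note that $T_b<K/2$ for $b\le D$.

We recursively define a graph $\mathcal R(u,b)$ that reads $d_b(u)$. It has a plain entry $a$ and a plain exit $a'$. Put $a_0=a$. For $c=1,\dots,b-1$, include the reader $\mathcal R(u^{(c)},c)$ with entry $a_{c-1}$ and a new exit $a_c$. Then add new plain vertices $r_j$ and latches $\ell_j$, for $0\le j<q$, and the following edges.

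| Edge | Weight |
|---|---|
| $a_{b-1}\to u$ | $0$ |
| $a\to r_j$ | $P_b+jq^{-b}$ |
| $r_j\to\ell_j$ | $0$ |
| $u\to\ell_j$ | $K$ |
| $\ell_j\to a'$ | $3-2jq^{-b}$ |

By induction, the keys of $\mathcal R(u,b)$ are those in the cube of $u$ that agree with $u$ outside the first $b-1$ coordinates. The $c$-th subreader uses those whose last disagreement with $u$ is at coordinate $c$. Thus no key is used twice, and the graph is acyclic. It has $2^{b-1}(2q+2)$ vertices besides its entry.

**Lemma 1 (Reader).** *Suppose that no edge from outside $\mathcal R(u,b)$ enters it except at $a$. Suppose also that $a$ is expanded by time $G$ with label $G$, where $G+T_b<K$. Write $d=d_b(u)$. Then:*

1. *Every $\ell_j$ is expanded by time $G+P_b+1$. Its label is $G+P_b+jq^{-b}$ if $j\le d$, and at least $K$ if $j>d$.*
2. *The exit is expanded by time $G'=G+T_b-dq^{-b}$, with label $G'$.*

*Proof.* See Section 5. ∎

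**The instances.** Fix a cube edge $\{u,u^{(b)}\}$ and one of the $k$ bit positions. Let $\phi(j)$ be that bit of $j$. Start from $\mathcal R(u,b)$ with entry $s$. Add plain vertices $y_j$, latches $z_j$, and a plain vertex $o$. Also add a *tail*: a zero-weight path through $2q^2$ new plain vertices that then enters $o$. Finally add these edges.

| Edge | Weight |
|---|---|
| $\ell_j\to y_j$ | $2-jq^{-b}$ |
| $y_j\to z_j$ | $0$ |
| $\ell_{j+1}\to z_j$, for $j\le q-2$ | $K$ |
| $z_j\to o$, if $\phi(j)=0$ | $0$ |
| $z_j\to$ start of the tail, if $\phi(j)=1$ | $K/2$ |
| $o\to t$ | $3K/2-P_b-2$ |

All other vertices are isolated. Outside the tail we have used at most $q^2+3q+3\le2q^2$ vertices, so the reserved vertices suffice. The only edge into $t$ has weight at least $K+1$, so $\rho$ never exceeds the distance to $t$.

Apply Lemma 1 with $G=0$. There are three cases for $z_j$.

- If $j<d$, the offer from $\ell_{j+1}$ gives $z_j$ priority below $P_b+1$. It is expanded by time $P_b+1$, before $y_j$, whose priority is $P_b+2$. Its label is therefore at least $K$.
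- If $j>d$, every offer to $z_j$ is at least $K$.
- If $j=d$, an offer from $\ell_{d+1}$ can only give $z_d$ priority at least $K$. Hence $y_d$ and then $z_d$ are expanded by time $P_b+2$, both with label $P_b+2$.

So $z_d$ is the only $z_j$ with a label below $K$. The route from $z_d$ reaches $o$ with label $P_b+2+\phi(d)K/2<K$, and all competing offers along it are at least $K$. The returned cost is

$$\tfrac32K+\tfrac12K\,\phi(d). \tag{2}$$

If $\phi(d)=0$, the target is picked by time $K/2$, when no tail vertex has been expanded. There are then at most $2q^2$ expansions. If $\phi(d)=1$, the whole tail is expanded before $t$, so there are more than $2q^2$.

Each instance thus reports one bit of one digit, under either loss. There are at least $nDk/8$ such bits, and they can be set independently. Finally, multiply all weights and heuristic values by $q^D$. The weights become integers at most $8(2q)^D\le n^{D+1}$. This proves Theorem 1. ∎

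### 2.2. Upper bound

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for any $N\ge2$ greedy instances on $[n]$,*

$$\log\big|\{(\mathrm{tr}(x_1,\rho),\dots,\mathrm{tr}(x_N,\rho)):\rho\in\mathbb R^n\}\big|\le Cn\log(nN)\log N. \tag{3}$$

*Consequently, the pseudo-dimension is $O(n\log^2n)$ for every loss.*

We construct a randomized procedure that knows the instances but not $\rho$, and guesses all $N$ traces. If it outputs every realizable tuple with probability at least $2^{-Z}$, there are at most $2^Z$ such tuples. The procedure uses the traces that it already has to settle most comparisons in the next ones. We measure what remains by graph entropy.

**Graph entropy.** For an undirected graph $\Gamma$ on $[n]$, let

$$\mathcal H(\Gamma)=\min_I\sum_{v=1}^n\log\frac1{\Pr[v\in I]},$$

where $I$ ranges over random independent sets of $\Gamma$. This is $n$ times Körner's entropy for the uniform distribution. It is monotone under adding edges. Intersecting two independently drawn sets gives

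$$\mathcal H(\Gamma\cup\Gamma')\le\mathcal H(\Gamma)+\mathcal H(\Gamma'). \tag{4}$$

For disjoint nonempty sets $A,B$, let $[A,B]$ be the graph of all pairs with one end in each. Form $I$ by keeping all vertices outside $A\cup B$ and one of the two sides, chosen in proportion to its size. With $\varphi(m)=m\log m$, this gives

$$\mathcal H([A,B])\le\varphi(|A|+|B|)-\varphi(|A|)-\varphi(|B|). \tag{5}$$

The next lemma is where we use the assumption that no item is picked twice.

**Lemma 2 (Guessing in cliques).** *There is a randomized online strategy that is shown sets $Q_1,Q_2,\dots$ and tries to name an element of each, with the following guarantee. For every graph $\Gamma$, every sequence of cliques $Q_1,\dots,Q_m$ of $\Gamma$, and all distinct $v_1\in Q_1,\dots,v_m\in Q_m$, it names $v_1,\dots,v_m$ with probability at least $2^{-4\mathcal H(\Gamma)}$. The strategy does not depend on $\Gamma$.*

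*Proof.* See Section 6. ∎

**Comparisons.** Fix $\rho$. A *comparison* is a triple $e=(v,w,\gamma)$ with $v<w$ and $\gamma\in\mathbb R$. Its *margin* is

$$m(e)=\gamma+\rho_w-\rho_v.$$

Let $E_i$ contain $(v,w,c_{x_i}(\eta,w)-c_{x_i}(\eta,v))$ for every prefix $\eta$ of $\mathrm{tr}(x_i,\rho)$ and all $v<w$ available after $\eta$. Then $|E_i|\le n^3$, and $E_i$ is determined by $x_i$ and its trace. Also let $E_0=\{(v,w,0):v<w\}$.

Call $\rho$ *generic* if no comparison in $E_0,\dots,E_N$ has zero margin. Replacing $\rho_v$ by $\rho_v+\varepsilon v$, for small enough $\varepsilon>0$, preserves all $N$ traces and makes $\rho$ generic. We assume from now on that $\rho$ is generic.

View $e$ as an edge between $v$ and $w$ of weight $|m(e)|$. For $R\subseteq[N]$, the edges of $E_0$ and of all $E_i$ with $i\in R$ form a connected multigraph $M_R$. Call $e$ *$R$-light* if every path joining its ends in $M_R$ has an edge strictly heavier than $e$. Let $\Lambda(i,R)$ be the graph of pairs joined by an $R$-light comparison in $E_i$.

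**Lemma 3 (Light comparisons).** *For every $S\subseteq[N]$,*

$$\sum_{i\in S}\mathcal H\big(\Lambda(i,S\setminus\{i\})\big)\le n\log n.$$

*Proof.* See Section 7. ∎

A *referee* is a function that, given a comparison, either states the sign of its margin or abstains.

**Lemma 4 (Referee).** *There are an integer $J=O(n\log(nN))$ and a rule, independent of $\rho$, that builds a referee from disjoint sets $R,R'\subseteq[N]$, the traces on $R\cup R'$, and $J$ advice bits. For every generic $\rho$, advice can be chosen for each pair $R,R'$ so that:*

1. *The referee never states a wrong sign.*
2. *Let $\Gamma_i$ be the graph of pairs joined by a comparison in $E_i$ on which it abstains. If $R,R',\{i\}$ are uniformly random disjoint sets with $|R|=|R'|=r$, then*

$$\mathbb E\,\mathcal H(\Gamma_i)\le\frac{3n\log n}{r+1}.$$

*Proof.* See Section 8. ∎

The guessing procedure is as follows. It gives up whenever a step is undefined.

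> **Algorithm 1: Guess the traces**
>
> 1. Order the instances uniformly at random. Guess the first two traces uniformly among sequences of distinct items.
> 2. For $r=1,2,4,\dots$, while $2r<N$:
>    - Let $R$ be the first $r$ instances and $R'$ the next $r$. Draw $J$ uniform advice bits and build a referee.
>    - Simulate each of the next $\min\{2r,N-2r\}$ instances with a fresh copy of the strategy of Lemma 2. At each step, submit all pairs of available items to the referee. Let $Q$ be the set of available items not declared to lose any comparison. Append the element of $Q$ that the strategy names.

Fix a realizable tuple of traces and a generic $\rho$ that produces it. Suppose that the advice is that of Lemma 4 and that all guesses so far are correct. Then the true next item lies in $Q$, because the referee is never wrong. Moreover, the referee abstained on every pair within $Q$, so $Q$ is a clique of $\Gamma_i$. By Lemma 2, the whole trace of $x_i$ is guessed with probability at least $2^{-4\mathcal H(\Gamma_i)}$.

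There are at most $(n+1)^n$ sequences of distinct items. Given the ordering, the procedure therefore succeeds with probability at least $2^{-Z}$, where

$$Z=2n\log(n+1)+\sum_{\text{rounds}}\Big(J+4\sum_{i\text{ simulated in the round}}\mathcal H(\Gamma_i)\Big).$$

There are at most $\log N$ rounds, and round $r$ simulates at most $2r$ instances. Lemma 4 gives

$$\mathbb EZ\le2n\log(n+1)+(J+24n\log n)\log N.$$

By Jensen's inequality, the tuple is output with probability at least $2^{-\mathbb EZ}$. Distinct tuples are disjoint outcomes of the same procedure, which proves (3).

If $N\ge2$ instances are shattered, there are at least $2^N$ tuples. Hence $N\le Cn\log(nN)\log N$, which forces $N=O(n\log^2n)$. This proves Theorem 2. ∎

## 3. Algorithmic consequences

### 3.1. A\* Search

We use two standard results. For a $[0,1]$-valued class of pseudo-dimension $d$, a sample of size $O((d+\log(1/\delta))/\varepsilon^2)$ puts all empirical means within $\varepsilon$ of their expectations with probability $1-\delta$ (Li et al., 2001). For a binary class of VC dimension $d$, this order is also necessary in the worst case over distributions (Shalev-Shwartz & Ben-David, 2014, Theorem 6.8).

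**Corollary 1.** *For A\* without reopening and any loss in $[0,1]$, uniform convergence over all heuristics holds with*

$$O\!\left(\frac{n\log^2n+\log(1/\delta)}{\varepsilon^2}\right)$$

*samples. For path cost truncated at 1, this order is necessary when $n\ge192$ and $\varepsilon,\delta$ are below an absolute constant.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, rescale the instances of Theorem 1 so that (2) takes the values $3/4$ and $1$. The heuristics constructed there realize every assignment of these two values to $\Omega(n\log^2n)$ instances. ∎

**Corollary 2.** *Let $n\ge192$ and $W\ge n^2$. On instances with integer weights at most $W$, the pseudo-dimension of A\* without reopening, for path cost or for the number of expansions, is*

$$\Theta\big(n\min\{\log W,\ \log^2n\}\big).$$

*Proof.* As observed by Sakaue and Oki (2022), all runs are determined by the position of $\rho$ relative to the hyperplanes $\rho_v-\rho_w=j$, for integers $|j|\le nW$. There are $(nW)^{O(n)}$ such positions. Together with Theorem 2, this gives the upper bound. For the lower bound, apply Theorem 1 with $D=\min\{k,\lfloor\log W/\log n\rfloor-1\}$. ∎

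Thus the pseudo-dimension grows with the precision of the weights up to about $\log^2n$ bits, and then stops growing.

### 3.2. Other Greedy Methods

Theorem 2 also covers rules that maximize $\lambda_v\,s(\eta,v)$, with positive scores $s$ and learned multipliers $\lambda_v>0$. Take $c=-\log s$ and $\rho_v=-\log\lambda_v$, and treat items of score zero as unavailable. The bound $O(n\log^2n)$ therefore applies to:

- orthogonal matching pursuit and forward stepwise regression, with a learned weight for each of $n$ features;
- greedy set cover and greedy submodular maximization, with a learned multiplier on each item's marginal gain;
- list scheduling, with a learned offset added to each job's state-dependent priority.

In each case the loss may be any function of the input and the order of the picks. One example is the validation error of a model refitted on the selected features.

### 3.3. Repeated Picks

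**Corollary 3.** *If instances may pick each item up to $r$ times, the pseudo-dimension is $O(nr\log^2(nr))$ for every loss. For the class of all such instances and a suitable loss, it is at least $(n-1)r$.*

*Proof.* Replace each item by $r$ consecutively indexed copies with the same offset, and offer only its first unused copy. Theorem 2 on $nr$ items gives the upper bound.

For the lower bound, take $\rho_n=0$ and non-dyadic $\rho_v\in(0,1)$ for $v<n$. Instance $(v,b)$, with $b\le r$, performs $b$ steps of bisection. Each step offers $v$ with score $0$, and offers $n$ with score equal to the midpoint of the current interval. The last pick reveals bit $b$ of $\rho_v$, and we take that bit as the loss. ∎

In particular, the upper bound covers A\* with a cap of $r$ expansions per vertex.

## 4. Conclusions

The pseudo-dimension of A\* without reopening is $\Theta(n\log^2n)$. No greedy rule with one learned offset per item and no repeated picks can exceed this order, however its scores are computed.

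Our results do not address unlimited reopening. The lower bound concerns uniform convergence, so a particular objective may be learnable from fewer samples by other means. Algorithm 1 is a counting device, and we make no claim about the time needed to find a good heuristic.

## 5. Proof of Lemma 1 – The Reader

We use induction on $b$. Apply part 2 to the subreaders in turn, recalling that $d_c(u^{(c)})=d_c(u)$. Their hypotheses hold because $G+P_b<K$. It follows that $a_{b-1}$ is expanded by time $G^*$ with label

$$G^*=G+P_b-\sum_{c<b}d_c(u)q^{-c}.$$

For $b=1$, this is the assumption on $a$.

The key $u$ and each $r_j$ have a single incoming edge. Their priorities are, respectively,

$$F=G^*+\theta(u)=G+P_b+\sum_{c\ge b}d_c(u)q^{-c}+\tfrac12q^{-D}
\qquad\text{and}\qquad
F_j=G+P_b+jq^{-b}.$$

The number $F-G-P_b$ lies strictly between $dq^{-b}$ and $(d+1)q^{-b}$. Hence $F_j<F$ for $j\le d$, and $F_j>F$ for $j>d$. All these priorities are below $G+P_b+1$.

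Suppose that $j\le d$. By time $F_j$, the vertex $r_j$ has been expanded and $u$ has not. The offer from $r_j$ gives $\ell_j$ priority $F_j-K$. So $\ell_j$ is also expanded by time $F_j$, with label $F_j$.

Suppose that $j>d$. By time $F$, the key $u$ has been expanded and $r_j$ has not. The offer from $u$ gives $\ell_j$ label $G^*+K$ and priority $G^*<F$. So $\ell_j$ is expanded by time $F$ with this label. It is never reopened, and part 1 follows.

The exit receives the offers $G+T_b-jq^{-b}$ for $j\le d$, and offers of at least $K$ from the other latches. The smallest is $G'$, and $G'>G+P_b+2$. At time $G+P_b+1$, the exit has therefore received all its offers and is still open. It is expanded by time $G'$ with label $G'$. ∎

## 6. Proof of Lemma 2 – Guessing in Cliques

The strategy attaches permanent integer tags to some vertices. On seeing a set $Q$, it does the following.

1. If $Q$ contains at least two untagged vertices, it tags all of them independently, using tag $\kappa\ge1$ with probability $2^{-\kappa}$.
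2. It names each tagged $v\in Q$ with probability $2^{-\kappa(v)}$. The remaining probability goes to the untagged vertex of $Q$, if there is one, and otherwise to giving up. It also gives up if these probabilities sum to more than one.

Which vertices are tagged, and when, depends only on the sets shown.

Let $I$ attain $\mathcal H(\Gamma)$, and put $\psi(v)=-\log\Pr[v\in I]$, which is finite. An independent set meets a clique at most once, so

$$\sum_{v\in Q}2^{-\psi(v)}\le1\quad\text{for every clique }Q. \tag{6}$$

A tagged vertex belongs to a clique of size at least two, so it has $\psi(v)>0$.

Let $X$ be the set of vertices that are ever tagged. With probability $2^{-\sum_{v\in X}\lceil\psi(v)\rceil}$, every $v\in X$ receives the tag $\lceil\psi(v)\rceil$. Condition on this event. By (6), the correct vertex $v$ at a step is named with probability $2^{-\lceil\psi(v)\rceil}$ if it is tagged, and at least $2^{-\psi(v)}$ otherwise. The correct vertices are distinct, so

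$$-\log\Pr[\text{success}]\le2\sum_{v\in X}\lceil\psi(v)\rceil+\sum_{v\notin X}\psi(v). \tag{7}$$

The vertices tagged at any one step form a clique $Y$ with $|Y|\ge2$. By (6) and Jensen's inequality,

$$\sum_{v\in Y}\psi(v)\ge|Y|\log|Y|\ge|Y|.$$

Hence $\sum_{v\in Y}\lceil\psi(v)\rceil\le2\sum_{v\in Y}\psi(v)$. These cliques partition $X$, so the right side of (7) is at most $4\sum_v\psi(v)=4\mathcal H(\Gamma)$. ∎

## 7. Proof of Lemma 3 – Light Comparisons

For each $i\in S$, give color $i$ to the $(S\setminus\{i\})$-light comparisons in $E_i$. For $U\subseteq[n]$, let $\Lambda_i[U]$ be the graph of pairs inside $U$ joined by an edge of color $i$. We prove by induction on $|U|\ge1$ that

$$\sum_{i\in S}\mathcal H(\Lambda_i[U])\le\varphi(|U|).$$

If $U$ contains no colored edge, the left side is zero. Otherwise, let $e$ be a heaviest colored edge inside $U$, with ends $v,w$ and color $i$. Let $A$ be the set of vertices reachable from $v$ inside $U$ along edges of colors other than $i$.

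Those edges belong to $M_{S\setminus\{i\}}$, and none is heavier than $e$. Since $e$ is $(S\setminus\{i\})$-light, we have $w\notin A$. Thus $A$ and $B=U\setminus A$ are nonempty, and every colored edge between them has color $i$. This gives

$$\Lambda_j[U]=\Lambda_j[A]\cup\Lambda_j[B]\quad(j\ne i),
\qquad
\Lambda_i[U]\subseteq\Lambda_i[A]\cup\Lambda_i[B]\cup[A,B].$$

By (4), (5) and the induction hypothesis, the sum of the entropies is at most

$$\varphi(|A|)+\varphi(|B|)+\mathcal H([A,B])\le\varphi(|U|).$$

Taking $U=[n]$ proves the lemma. ∎

## 8. Proof of Lemma 4 – The Referee

**A reference point.** Take a minimum spanning tree of $M_R$, breaking ties by a fixed rule. List its edges as $f_1,\dots,f_{n-1}$, with weights $0<\sigma_1\le\dots\le\sigma_{n-1}$. When they are inserted in this order, $f_j$ joins two components $A_j$ and $B_j$. The bounds (5) telescope, so

$$\sum_{j=1}^{n-1}\mathcal H([A_j,B_j])\le n\log n. \tag{8}$$

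Each pair of vertices lies in exactly one $[A_j,B_j]$. We call $j$ the *level* of any comparison on that pair. The tree path between the two vertices uses only edges $f_l$ with $l\le j$, and it includes $f_j$. By minimality of the tree, every path between them in $M_R$ has an edge of weight at least $\sigma_j$. Therefore

$$e\text{ has level }j\text{ and }|m(e)|<\sigma_j\quad\Longrightarrow\quad e\text{ is }R\text{-light}. \tag{9}$$

Let $\rho^0$ be the unique vector with $\rho^0_1=0$ at which every tree comparison has margin zero. For $e=(v,w,\gamma)$, put $a(e)=\gamma+\rho^0_w-\rho^0_v$. Summing the increments of $\rho-\rho^0$ along the tree path from $v$ to $w$ gives

$$m(e)=a(e)+\sum_{f_l\text{ on the path}}\pm\,\sigma_l. \tag{10}$$

The signs in (10) are determined by the tree and the signs of the margins $m(f_l)$.

For each $j$, consider the values $|a(e)|$ over the level-$j$ comparisons in $\bigcup_{i\in R'}E_i$. Let $\alpha_j$ be the largest that is at most $n\sigma_j$, or $0$ if there is none. Let $\beta_j$ be the smallest that exceeds $n\sigma_j$, or $\infty$ if there is none.

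**The advice.** The traces on $R\cup R'$, together with $E_0$, determine a list of at most $(N+1)n^3$ comparisons. For each $j$, the advice contains:

- the position of $f_j$ in this list, and the sign of $m(f_j)$;
- the positions of comparisons attaining $\alpha_j$ and $\beta_j$, or symbols saying that they do not exist;
- the ratio $\alpha_j/\sigma_j\in[0,n]$, rounded down to a multiple of $1/8$;
- for $j<n-1$, the ratio $\sigma_j/\sigma_{j+1}\in(0,1]$, rounded down to a multiple of $1/(8n^2)$.

This takes $O(n\log(nN))$ bits. From it the referee obtains the ordered tree, $\rho^0$, the function $a$, and all $\alpha_j$ and $\beta_j$ exactly.

For $l\le j$, the ratio $\sigma_l/\sigma_j$ is a product of fewer than $n$ consecutive ratios, all in $[0,1]$. The referee thus knows it to within $1/(8n)$. For a comparison of level $j$, it therefore knows the sum in (10), divided by $\sigma_j$, to within $1/8$.

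**The decisions.** Let $e$ have level $j$.

1. If $|a(e)|\ge\beta_j$, state the sign of $a(e)$. This is correct, because $|a(e)|>n\sigma_j>|m(e)-a(e)|$.
2. If $|a(e)|\le\alpha_j$, estimate $a(e)/\sigma_j=(a(e)/\alpha_j)(\alpha_j/\sigma_j)$ to within $1/8$. When $\alpha_j=0$, the value is exactly $0$. By (10), this yields an estimate $\widetilde m$ of $m(e)/\sigma_j$ with error at most $1/4$. If $|\widetilde m|>1/4$, state its sign, which is correct. Otherwise abstain. In that case $|m(e)|\le\sigma_j/2$, so $e$ is $R$-light by (9).
3. If $\alpha_j<|a(e)|<\beta_j$, abstain.

This proves part 1.

**The abstentions.** Let $\mathcal J_i$ be the set of levels at which some comparison in $E_i$ falls under case 3. Then

$$\Gamma_i\subseteq\Lambda(i,R)\cup\bigcup_{j\in\mathcal J_i}[A_j,B_j]. \tag{11}$$

Conditional on the set $R\cup\{i\}$, the index $i$ is uniform among its $r+1$ elements. Lemma 3 gives

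$$\mathbb E\,\mathcal H(\Lambda(i,R))\le\frac{n\log n}{r+1}.$$

Next, condition on $R$ and on the set $R'\cup\{i\}$. The tree, its weights and the function $a$ depend only on $\rho$ and $R$, so they are now fixed. The index $i$ is uniform in $R'\cup\{i\}$.

Consider the values $|a(e)|$ at level $j$ contributed by these $r+1$ instances. If $j\in\mathcal J_i$, then $i$ is either the only instance attaining the largest value at most $n\sigma_j$, or the only instance attaining the smallest value above $n\sigma_j$. At most two instances qualify. Hence $\Pr[j\in\mathcal J_i]\le2/(r+1)$ under this conditioning.

Combining these estimates with (4), (8) and (11) gives

$$\mathbb E\,\mathcal H(\Gamma_i)\le\frac{n\log n}{r+1}+\frac{2n\log n}{r+1}=\frac{3n\log n}{r+1}.$$

This proves part 2. ∎
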